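# When Is a Curriculum Optimal: On Easy-to-Hard Teaching of Arbitrary Linear Gibbs Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to teach a one-dimensional threshold to a learner that also sees irrelevant Gaussian features. The learner is a Gibbs classifier over linear separators, in any dimension, with any prior that does not favor the wrong orientation. We prove that a single easy-to-hard sequence is nearly optimal at all times simultaneously. After a constant slowdown, it matches the best teacher designed for each budget, up to a square-root-logarithmic factor in risk and an exponentially small additive term. It also competes with an omniscient teacher who selects from a pool of $N$ examples, with slowdown $O(\log N)$. Both logarithmic factors are necessary. The order matters: shuffled and hard-to-easy sequences can be polynomially slower, and greedy teaching can fail permanently.

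## 1 Introduction

There are two standard views of how a teacher should choose examples. The teaching dimension model [11] asks for a smallest set that identifies the target, which for a threshold means the examples nearest the decision boundary. The curriculum learning principle [4] starts with clear examples and postpones the ambiguous ones.

Khan, Zhu and Mutlu [13] compared these views with human behavior. None of their participants started at the boundary, and many moved inward from the extremes. To explain this, they considered a learner that entertains hypotheses about irrelevant features and a teacher who wants low expected error after every example. Their analysis treats uniformly weighted axis-parallel hypotheses. It solves for the first pair of examples and describes later pairs through typical values. General linear separators were left open.

Their proposal raises a basic question. Minimizing the error after every example is a different objective for each stopping time, and these objectives can conflict. A hard example may remove a good approximation to the target and so increase the error. Can one sequence serve all stopping times? Can that sequence be a curriculum, whatever the learner's inductive bias?

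We answer both questions affirmatively for linear learners. Let $R^*(n)$ be the least risk attainable with $n$ examples by a teacher who controls the relevant feature, knows the learner completely, and cares only about time $n$. This paper makes two main contributions.

(i) For every dimension, prior and horizon $T$, we construct an easy-to-hard sequence whose risk satisfies

$$R(t)\le C\,\varepsilon\sqrt{\log(eT/\varepsilon)},\qquad \varepsilon=R^*(n)+e^{-n},\qquad\text{whenever } Cn\le t\le T$$

(Theorem 5). The constant $C$ is universal. The only condition on the prior is that it does not favor wrongly oriented hypotheses. The sequence uses no feedback and ignores the irrelevant features. Its pace is set by a geometric quantity, the *distractor width*, which also bounds every teacher from below.

(ii) We show that shuffled, reversed and greedy teaching have no such guarantee, and that the logarithmic losses are unavoidable. For isotropic priors and short lessons in high dimension, we show that the easy-to-hard order asymptotically loses nothing.

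## 2 Existing Accounts of Easy-to-Hard Teaching

Extensions of the teaching dimension cover randomized learners [2], limited budgets [15], and learners with a preference order [10]. For regularized linear learners, very small teaching sets exist if the teacher may construct entire feature vectors [17]. For a learner with an unknown hypothesis class, teaching without interaction can be no better than random sampling [7]. We keep the teacher of [13], who controls one feature only.

Statistical physics has studied easy examples for specific learners. Derényi *et al.* [8] predicted that a perceptron trained on few examples benefits from excluding those near the boundary. Sorscher *et al.* [21] predicted for the maximum-margin perceptron that easy examples are preferable when data are scarce and hard ones when data are abundant. Saglietti *et al.* [20] analyzed curricula in which difficulty is the variance of irrelevant features. Rigorous benefits of curricula are known for single gradient steps on convex losses [22], for parities [1], and for halfspaces with two stages of label noise [18]. Shrinking bands also appear in active learning [3, 6], where they surround the learner's current guess.

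Each of these results concerns a particular learner or algorithm. To our knowledge, none compares one curriculum with every teacher, at every budget, for an arbitrary prior.

Our tools have older sources. Lemma 1 is a perceptron capacity bound in the tradition of [5, 14]. We include a proof of the form we need. Lemma 3 starts from the Gaussian width argument for hyperplane tessellations [19]. Lemma 11 is a total positivity argument in the style of [12].

## 3 A Curriculum for Every Linear Gibbs Learner

### 3.1 The Learner and the Teachers

An instance is a pair $(x,z)$. The relevant feature $x$ is uniform on $[-1,1]$, the irrelevant features $z\sim\mathcal N(0,I_d)$ are independent of it, and the label is $y=\operatorname{sign}(x)$. The *margin* of an example is $m=|x|\in(0,1]$. A sequence is *easy-to-hard* if its margins are nonincreasing. We write $\Phi$ for the standard normal distribution function and $c,C$ for universal positive constants.

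A hypothesis $h=(s,b,v)$ predicts $\operatorname{sign}(sx+b+\langle v,z\rangle)$. We normalize $b^2+\|v\|^2=1$ and let $s\in[-\infty,\infty]$. The target is $(\infty,1,0)$, and $-h=(-s,-b,-v)$. With $g=yz$, the hypothesis is consistent with an example when

$$sm+yb+\langle v,g\rangle>0. \tag{1}$$

Its test error satisfies

$$\operatorname{err}(h)\le \frac1{2s}\ \text{ if } s>0,\qquad \operatorname{err}(h)\ge\frac{\varepsilon}{10}\ \text{ if } s\le\frac1\varepsilon \text{ and } 0<\varepsilon\le1. \tag{2}$$

To see this, put $\zeta=b+\langle v,z\rangle$. For $s>0$ the error is $\frac12\mathbb E\min\{|\zeta|/s,1\}$, and for $s\le0$ it is at least $\frac12$. We have $\mathbb E\zeta^2=1$. Also $\mathbb P(|\zeta|\ge1/\sqrt2)\ge0.3$, because $|b|$ or $\|v\|$ is at least $1/\sqrt2$.

**The learner** has a prior $\pi$ on hypotheses. It draws an iid list $h_1,h_2,\dots$ from $\pi$ and holds the first entry consistent with all examples so far. This is the "win stay, lose shift" learner of [13]. Given examples chosen without seeing the list, its hypothesis has law $\pi$ conditioned on the version space, so it is a Gibbs classifier. If no entry is consistent, it guesses and has error $\frac12$. The *risk* $R(t)$ is its expected error after $t$ examples.

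Our standing assumption is

$$\pi(-E)\le\pi(E)\quad\text{for every measurable } E\subseteq\{s>0\}. \tag{A}$$

It holds for every prior that treats the two labels symmetrically, and for every prior supported on $s\ge0$. The prior may be discrete, sparse or anisotropic, and need not give mass to the target. The learner of [13] is included after applying $\Phi^{-1}$ to each irrelevant coordinate.

**A margin teacher** chooses the label and margin of each example, after which $z$ is drawn afresh. Her choices may depend on $\pi$, on all previous examples, and even on the learner's list. Let $R^*(n)$ be the infimum of the risk over margin teachers using at most $n$ examples.

**A pool teacher** sees the list and all features of $N$ iid labeled instances, and shows any subset of size at most $n$. Let $R_N^*(n)$ be her least risk. She is the omniscient teacher of the teaching dimension model.

Our own sequences are much more restricted. Their labels and margins are fixed in advance.

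**Distractor width.** For a finite subset $V$ of the unit ball and $g\sim\mathcal N(0,I_d)$, let

$$F_V(g)=\max_{v\in V\cup\{0\}}\langle v,g\rangle,\qquad w(V)=\mathbb E F_V(g).$$

Fix $\varepsilon\in(0,1]$. Call a hypothesis *good* if $s\ge1/\varepsilon$, and let $p$ be the prior mass of the good hypotheses. The *distractors* are the list entries with $s\ge0$ that precede the first good entry. Let $V_\varepsilon$ be the set of their vectors $v$. The distractor width is

$$W(\varepsilon)=\text{the smallest median of }F_{V_\varepsilon}(g),$$

taken over both the list and $g$. If $p=0$, set $W(\varepsilon)=\infty$. The width measures the variety of rules that the learner tries before it reaches a good one. It can only grow as $\varepsilon$ decreases.

We use three standard facts [16].

- *Concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ or more with probability at most $e^{-a^2/2}$. The same holds for the lower tail.
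- *Isoperimetry.* If $\mathbb P(g\in A)\ge\Phi(-1)$, then $\mathbb P(\operatorname{dist}(g,A)\ge a)\le\Phi(1-a)$ for $a>0$.
- *Symmetrization and contraction.* Let $(X_{h,i})_h$ be integrable finite families, independent across $i$. Let $\psi$ be 1-Lipschitz and let $\sigma_i$ be independent random signs. Then $\mathbb E\max_h\sum_i\big(\mathbb E\psi(X_{h,i})-\psi(X_{h,i})\big)\le2\,\mathbb E\max_h\sum_i\sigma_iX_{h,i}$.

Since $F_V$ is 1-Lipschitz and $\frac12-e^{-2}>0.36$, concentration gives, for $p>0$,

$$\mathbb P\big(w(V_\varepsilon)\ge W(\varepsilon)-2\big)\ge0.36,\qquad \mathbb P\big(w(V_\varepsilon)\le W(\varepsilon)+2\big)\ge0.36. \tag{3}$$

### 3.2 Every Teacher Must Pay for the Distractor Width

We first show that one example, however close to the boundary, removes only a bounded amount of squared width.

**Lemma 1.** *Let $V$ be a finite subset of the unit ball and let $g_1,\dots,g_n$ be independent standard Gaussian vectors. The probability that no $v\in V$ has $\langle v,g_i\rangle>1$ for all $i$ is at most $6^ne^{-w(V)^2/256}$.*

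*Proof.* Let $z$ be standard Gaussian, $V'=\{v\in V:\langle v,z\rangle>1\}$, and $w=w(V)$. It suffices to prove

$$\mathbb E\exp\big((w^2-w(V')^2)/256\big)\le6. \tag{4}$$

Indeed, we can apply (4) conditionally $n$ times and use Markov's inequality, since $w(\emptyset)=0$.

Assume $w>0$. Take an independent standard Gaussian $g$ and put $\ell=F_V(g)-F_{V'}(g)\ge0$. We claim that

$$\mathbb P(w\ell>2a^2)\le5e^{-a^2/32}\quad\text{for all }a\ge0. \tag{5}$$

For $a<6$ the right side exceeds 1. For $a>w$ the event implies $F_V(g)>w+a$, and concentration applies.

For $6\le a\le w$, put $\eta=a/w$ and $\gamma=\sqrt{1+\eta^2}\le\sqrt2$. The vectors $G=(g+\eta z)/\gamma$ and $H=(z-\eta g)/\gamma$ are independent standard Gaussians, and $z=(\eta G+H)/\gamma$. Let $v$ and $v_0$ maximize $\langle\cdot,G\rangle$ and $\langle\cdot,g\rangle$ over $V\cup\{0\}$, respectively. Then $v$ is independent of $H$, and $v_0$ is independent of $z$. Hence, except with probability $5e^{-a^2/32}$,

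$$|F_V(G)-w|\le w/2,\qquad|\langle v,H\rangle|\le a/4,\qquad\langle v_0,z\rangle\ge-a/4.$$

On this event $1<a/(4\sqrt2)\le\langle v,z\rangle\le7a/4$, so $v\in V'$. By the optimality of $v$,

$$\ell\le\langle v_0-v,g\rangle\le\eta\langle v-v_0,z\rangle\le2a^2/w.$$

This proves (5). Integrating the tail gives $\mathbb Ee^{w\ell/128}\le6$. Finally, $w^2-w(V')^2\le2w\,\mathbb E_g\ell$, so Jensen's inequality gives (4). $\square$

**Theorem 2.** *Let $n\ge1$ and $\varepsilon\in(0,1]$. If $W(\varepsilon)^2\ge4096\,n$, then $R^*(n)\ge\varepsilon/40$. If $W(\varepsilon)^2\ge4096\,n\log(eN)$, then $R_N^*(n)\ge\varepsilon/40$.*

*Proof.* If $p=0$, use (2). Otherwise let $L=1$ in the first case and $L=\log(eN)$ in the second. By (3), with probability at least $0.36$ the list has $w(V_\varepsilon)\ge W(\varepsilon)/2$, and then $w(V_\varepsilon)^2/256\ge4nL$. Condition on such a list.

By (1), a distractor with $\langle v,g_i\rangle>1$ is consistent with example $i$, whatever its label and margin.

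For a margin teacher, the vectors $g_i=y_iz_i$ are iid standard Gaussians, because each label is chosen before $z_i$ is drawn. Lemma 1 shows that she removes all distractors with probability at most $6^ne^{-4n}\le0.11$.

For a pool teacher, take a union bound over the at most $N^n$ subsets of size $\min\{n,N\}$. The probability is at most $(6N)^ne^{-4nL}\le0.11$.

If a distractor survives, the learner holds an entry that precedes the first good one. By (2), the risk is at least $0.36\cdot0.89\cdot\varepsilon/10>\varepsilon/40$. $\square$

### 3.3 Examples at a Safe Distance from the Boundary Suffice

Next we show that moderately easy examples remove the distractors at the same rate, up to a constant. The definition of $W$ only describes a typical list. We must turn it into a bound on surviving prior mass that holds with high probability.

Consider $k$ pairs of examples with labels $y_i=(-1)^i$, and write $\mathbf g=(g_1,\dots,g_{2k})$. Say that $h$ *nearly fits* $\mathbf g$ if $y_ib+\langle v,g_i\rangle\ge-1/8$ for all $i$.

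**Lemma 3.** *Let $k\ge1024\,(W(\varepsilon)+4)^2$. With probability at least $1-2e^{-k/128}$, the hypotheses that have $s<1/\varepsilon$ and nearly fit $\mathbf g$ have prior mass at most $19p$.*

*Proof.* Write $W=W(\varepsilon)$ and define

$$f_h(\mathbf g)=\frac1{\sqrt{2k}}\sum_{i=1}^{2k}\big(-y_ib-\langle v,g_i\rangle-\tfrac18\big)_+ .$$

This function is 1-Lipschitz, and it vanishes exactly when $h$ nearly fits $\mathbf g$. Since $\mathbb E|\zeta|\ge\max\{|b|,\sqrt{2/\pi}\,\|v\|\}\ge\frac12$, each pair contributes $\mathbb E(|\zeta|-\frac18)_+\ge\frac38$ to the expected sum. Thus $\mathbb Ef_h\ge\sqrt k/4$.

Draw a list independently of $\mathbf g$ and suppose $w(V_\varepsilon)\le W+2$. If there are any distractors, symmetrization and contraction give

$$\mathbb E_{\mathbf g}\min_{h\text{ distractor}}f_h(\mathbf g)\ge\frac{\sqrt k}4-2\big(1+w(V_\varepsilon)\big)\ge\frac{\sqrt k}4-2(W+3).$$

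Put $\theta=3\sqrt k/16$. The right side is at least $\theta+2$. By concentration, every distractor has $f_h(\mathbf g)\ge\theta$ with probability at least $1-e^{-2}$.

Let $B(\mathbf g)=\{h:0\le s<1/\varepsilon,\ f_h(\mathbf g)<\theta\}$. By (3) and the last paragraph, a good entry precedes all entries in $B(\mathbf g)$ with probability at least $0.3$. Computing this probability conditionally on $\mathbf g$ gives

$$\mathbb E\,\frac p{p+\pi(B(\mathbf g))}\ge0.3.$$

Therefore $A=\{\mathbf g:\pi(B(\mathbf g))\le9p\}$ has probability at least $0.2>\Phi(-1)$.

By isoperimetry, except with probability $\Phi(1-\theta)\le e^{-k/128}$, some $\mathbf g'\in A$ has $\|\mathbf g-\mathbf g'\|<\theta$. Every $h$ with $0\le s<1/\varepsilon$ that nearly fits $\mathbf g$ then lies in $B(\mathbf g')$. These hypotheses have mass at most $9p$.

For negative $s$, obtain $\tilde{\mathbf g}$ from $\mathbf g$ by negating all vectors and swapping the two members of each pair. It has the same law as $\mathbf g$, and $h$ nearly fits $\mathbf g$ exactly when $-h$ nearly fits $\tilde{\mathbf g}$. By (A), the range $-1/\varepsilon<s<0$ contributes at most $9p$, except with probability $e^{-k/128}$. The range $s\le-1/\varepsilon$ has total mass at most $p$, again by (A). $\square$

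Fix a horizon $T$ and put $\Lambda(\varepsilon)=\sqrt{1+2\log(T/\varepsilon)}$.

**Theorem 4.** *Let $\varepsilon\in(0,1]$ and $k\ge1024\,(W(\varepsilon)+4)^2$. Fix the labels and margins of $t\le T$ examples. Suppose that all margins are at least $\varepsilon\Lambda(\varepsilon)$, and that at least $2k$ examples of each label have margin at most $m$. Then*

$$R(t)\le4m+2\varepsilon+40e^{-k/128}.$$

*Proof.* First we protect the good hypotheses. Write $\langle v,g\rangle=\|v\|\xi$ with $\xi$ standard normal. If a good hypothesis violates (1), then $|yb+\|v\|\xi|\ge\Lambda(\varepsilon)$. By Cauchy–Schwarz, $1+\xi^2\ge\Lambda(\varepsilon)^2$, which has probability at most $\varepsilon/T$. The expected good mass removed is thus at most $\varepsilon p$. Except with probability $2\varepsilon$, the version space keeps mass at least $p/2$.

Call $h$ *poor* if $s\le1/(8m)$. Since $m\ge\varepsilon$, a poor hypothesis has $s<1/\varepsilon$. By (1), it nearly fits every pair of margin at most $m$ with which it is consistent. Apply Lemma 3 to $k$ such pairs. Except with probability $2e^{-k/128}$, the surviving poor mass is at most $19p$.

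A fixed hypothesis nearly fits a further pair with probability at most $0.6$. Indeed, one of the two labels requires $\|v\|\xi\ge|b|-1/8$. This has probability at most $1/2$ if $|b|>1/8$, and at most $\Phi(0.13)$ otherwise. So, conditionally on the event of Lemma 3, the other $k$ pairs reduce the expected poor mass to at most $19p\cdot0.6^k$.

Hypotheses that are not poor have error at most $4m$ by (2). Altogether,

$$R(t)\le4m+2\varepsilon+2e^{-k/128}+38\cdot0.6^k. \qquad\square$$

Theorems 2 and 4 identify $W(\varepsilon)^2$ as the teaching dimension of this model. Order $W(\varepsilon)^2$ examples are necessary for risk below $\varepsilon/40$. Order $W(\varepsilon)^2+\log(e/\varepsilon)$ examples suffice for risk $O(\varepsilon\Lambda(\varepsilon))$.

### 3.4 One Easy-to-Hard Sequence Is Nearly Optimal at All Times

In Theorem 4, additional easy examples are harmless, while examples that are too hard are forbidden. So the lessons for a coarse goal never spoil a later, finer goal. This asymmetry gives our main result.

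Let $\mu(\varepsilon)=\min\{1,\varepsilon\Lambda(\varepsilon)\}$, which is nondecreasing on $(0,1]$.

**Theorem 5.** *Let $d$ and $T$ be arbitrary, and let $\pi$ satisfy (A). Put $K=2^{25}$ and*

$$\varepsilon_n=\min\{1,\ 40R^*(n)+e^{-n}\}.$$

*Teach in blocks of $K$ oppositely labeled pairs, using margin $\mu(\varepsilon_n)$ throughout block $n$. This sequence is easy-to-hard, and*

$$R(t)\le46\,\mu(\varepsilon_n)\qquad\text{for all }n\ge1\text{ and }4Kn\le t\le T.$$

*The same holds with $R_N^*$ in place of $R^*$ if $K=2^{25}\lceil\log(eN)\rceil$.*

*Proof.* Write $K=2^{25}L$. By Theorem 2 and the monotonicity of the optimal risks,

$$\varepsilon_n\text{ is nonincreasing},\qquad\varepsilon_n\ge e^{-n},\qquad W(\varepsilon_n)^2\le4096\,nL\ \text{ whenever }\varepsilon_n<1. \tag{6}$$

In particular the margins are nonincreasing.

Fix $n$ and $t$. We may assume $\mu(\varepsilon_n)<1$. Example $t$ lies in block $j=\lceil t/(2K)\rceil\ge2n$, and all margins so far are at least $\mu(\varepsilon_j)=\varepsilon_j\Lambda(\varepsilon_j)$. Blocks $n,\dots,j-1$ are complete. They contain at least $Kj/2$ pairs of margin at most $\mu(\varepsilon_n)$.

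Take $k=Kj/4$. By (6),

$$1024\,(W(\varepsilon_j)+4)^2\le1024\cdot68^2\,jL\le2^{23}jL=k.$$

Theorem 4 gives $R(t)\le4\mu(\varepsilon_n)+2\varepsilon_j+40e^{-k/128}$. Both $\varepsilon_j$ and $e^{-k/128}$ are at most $\varepsilon_n\le\mu(\varepsilon_n)$. $\square$

For $T\ge10$ we have $\mu(\varepsilon_1)=1$. The sequence therefore starts at the two extremes and moves inward from both sides, like the human strategy analyzed in [13]. Its distance from the boundary follows the best error attainable with a comparable budget.

The proof used only (6). The teacher therefore needs only an upper bound on $W$, and one curriculum serves all learners that obey the bound. For example, $W(\varepsilon)^2=O(\log 2d)$ for axis-parallel priors and $W(\varepsilon)^2=O(d)$ for all priors, provided $p>0$. If the target error is fixed, she needs no information about the learner.

**Corollary 6.** *Fix $\varepsilon\in(0,1]$ and alternate labels at the constant margin $\mu(\varepsilon)$. For every dimension, every prior satisfying (A), and every $n\ge1$ with $R^*(n)<\varepsilon/40$, this sequence has $R(t)\le C\mu(\varepsilon)$ whenever $C(n+\log(1/\varepsilon))\le t\le T$.*

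*Proof.* Assume $\mu(\varepsilon)<1$. Theorem 2 gives $W(\varepsilon)^2<4096n$. Apply Theorem 4 with $k=\lfloor t/4\rfloor$. $\square$

## 4 The Role of the Order

### 4.1 Shuffled, Reversed and Greedy Teaching Can Fail

The version space does not depend on the order of the examples, so one might expect a shuffled curriculum to do almost as well. It need not. An early hard example can destroy a useful rule of thumb long before the learner is able to replace it.

**Theorem 7.** *For every sufficiently large $k$ there is a prior satisfying (A) with the following properties for $T=k^4$.*

*(i) An easy-to-hard sequence has $R(t)\le e^{-k/2}$ for $Ck^2\le t\le T$, and $R(t)\le e^{-k^2}$ for $Ck^3\le t\le T$.*

*(ii) Choose in advance any $T$ labels and margins, possibly at random. Present them in uniformly random order, or by increasing margin. Then either $R(t)\ge1/5$ for all $t\le k^3$, or $R(t)\ge e^{-3k}$ for all $t\le k^4$.*

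*Proof.* Put $\alpha=e^{-k}$ and $d=k^3$. Let $U_j$ be uniform on the unit sphere of the first $j$ coordinates. The prior is a mixture of five layers, with $b=0$ in the first four.

| Layer | Hypotheses | Role |
|---|---|---|
| 1 | $s=0$, $v\sim U_{k^2}$ | useless rules |
| 2 | $s=1/\alpha$, $v=e_1$ | a rule of thumb |
| 3 | $s=0$, $v\sim U_d$ | many more useless rules |
| 4 | $s=1/\alpha^2$, $v\sim U_d$ | near misses |
| 5 | $s=\infty$ | the target |

The intersection of $j$ independent Gaussian halfspaces in $\mathbb R^j$ almost surely has positive $U_j$-measure. Choose $\eta\le0.01$ so that this measure is at least $20\eta$ with probability $0.99$, for both $j=k^2$ and $j=d$. Give layer $i$ weight proportional to $\eta^i$. If a layer retains a fraction $20\eta$ of its mass, all later layers together have posterior probability at most $0.1$.

(i) With probability at least $0.99$, only layer 1 precedes the first entry with $s\ge1/\alpha$. Hence $W(\alpha)\le2k$. Also $W(\varepsilon)\le2\sqrt d$ for all $\varepsilon$. Set $\varepsilon_n=1$ for $n<k^2$, $\varepsilon_n=\alpha$ for $k^2\le n<k^3$, and $\varepsilon_n=e^{-k^3}$ afterward. This sequence satisfies (6), so the proof of Theorem 5 applies.

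(ii) Condition on the collection of labels and margins. Call an example *hard* if its margin is at most $\alpha$.

Suppose at most $d$ examples are hard. With probability $0.99$, all $\|z_t\|<1/\alpha$, and then the other examples remove nothing from layer 4. With probability $0.99$, the hard examples leave a fraction $20\eta$ of that layer. On both events the target has posterior probability at most $0.1$ throughout. By (2), the risk is at least $0.08\alpha^2$ for all $t\le T$.

Suppose more than $d$ examples are hard. Up to time $k^2$, layer 1 retains a fraction $20\eta$ with probability $0.99$. In either order, at least $k/2$ of the first $k^2$ examples are hard with probability tending to 1. Each of them independently removes layer 2 with probability at least $\Phi(-1)$. So layer 2 is gone by time $k^2$ with probability $0.99$. Up to time $d$, layer 3 retains a fraction $20\eta$ with probability $0.99$.

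In this second case, at every $t\le k^3$, layers 1 and 3 have posterior probability at least $0.9$ with probability at least $0.98$. Their error is $\frac12$, so the risk is at least $0.44$.

One of the two cases has probability at least $\frac12$, which proves (ii). $\square$

Every sequence in (ii) is late for one of the two goals in (i) by a factor of order $T^{1/4}$. This covers iid sampling from any distribution of labels and margins. It also covers every constant margin, including the boundary strategy.

Nor can Theorem 5 be obtained by greedily minimizing the next risk, which is the rule analyzed in [13].

**Proposition 8.** *For every sufficiently small $\alpha>0$ there is a prior for which a greedy teacher has risk at least $1/130$ at all times, while an easy-to-hard sequence reaches risk $46\mu(\alpha)$ in $O(\log(1/\alpha))$ examples. The greedy teacher may use any menu of labels and margins that contains the positive example of margin $\alpha/2$.*

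*Proof.* Give weight $(1-\eta)/2$ to each of $\operatorname{sign}(x+0.1)$ and $\operatorname{sign}(x+z_1)$, and weight $\eta$ to $\operatorname{sign}(x+\alpha z_2)$. Here $z_1,z_2$ are coordinates of $z$. The first two hypotheses have errors $r_1=0.05$ and $r_2\in(0.31,0.32)$.

If the first example keeps the first hypothesis, the risk is $r_1+\Phi(m)(r_2-r_1)/2+O(\eta)$. The main term is strictly increasing in $m$ and is below $0.12$ near $m=0$. Any other first example gives risk at least $r_2/2-O(\eta)>0.15$.

For small $\eta$, the greedy teacher thus starts at a margin below $\alpha$. With probability at least $\Phi(-1)$ this removes the third hypothesis, so her risk stays at least $\Phi(-1)r_1>1/130$.

On the other hand, $W(\alpha)\le2$. So (6) holds with $\varepsilon_n=\max\{\alpha,e^{-n}\}$. $\square$

### 4.2 Both Logarithmic Factors Are Necessary

**Proposition 9.** *For large even $T$ and $\alpha=T^{-1/8}$, there is a prior with $R^*(1)\le\alpha$ for which every fixed easy-to-hard sequence has $\max\{R(T/2),R(T)\}\ge\frac14\alpha\sqrt{\log T}$.*

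*Proof.* Put $\beta=\alpha\sqrt{\log T}$, and give equal weight to $\operatorname{sign}(x+\beta)$ and $\operatorname{sign}(x+\alpha z_1)$. Their errors are $\beta/2$ and at most $\alpha/2$. A negative example of margin $\beta/2$ removes the first. It removes the second with probability $\Phi(-\frac12\sqrt{\log T})\le\alpha$. Hence $R^*(1)\le\alpha$.

If $m_{T/2}>\beta$, the first hypothesis survives to time $T/2$, and $R(T/2)\ge\beta/4$. Otherwise each of the last $T/2$ examples removes the second with probability at least $\Phi(-\sqrt{\log T})\ge T^{-2/3}$. It is then gone with probability tending to 1, and $R(T)\ge\beta/4$. $\square$

**Proposition 10.** *For large $d$ there is a prior, and a pool size $N=e^{O(d)}$, such that $R_N^*(1)\le e^{-d}$ but $R^*(n)\ge1/40$ for $1\le n\le cd$.*

*Proof.* Give the target weight $\eta$. Put the remaining mass on $s=b=0$ and $v=(e_1+u)/\sqrt2$, with $u$ uniform on the unit sphere of $e_1^\perp$. As $\eta\to0$ the distractors fill this set, so $W(1)\ge\sqrt d/2$ for small $\eta$. Theorem 2 gives the lower bound.

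A single example removes everything but the target if $g$ makes an angle less than $45^\circ$ with $-e_1$. This has probability $e^{-O(d)}$. A pool of size $e^{O(d)}$ contains such an example with probability at least $1-e^{-d}$. $\square$

### 4.3 For Isotropic Learners, Easy-to-Hard Is Asymptotically Optimal

The losses in Theorem 5 disappear when the lesson is short and the learner has no preference among many irrelevant features. The proof rests on the following lemma. It implies that once a harder example becomes the better choice, it remains the better choice.

**Lemma 11.** *Let $\nu$ be a probability measure on $\mathbb R$. Let $u$ and $G>0$ be bounded and nondecreasing, and let $\nu_G$ be the probability measure proportional to $G\nu$. Let $\rho$ be smooth, $\nu$-integrable, decreasing before some point $s_0$ and increasing after it. If $\operatorname{Cov}_\nu(u,\rho)\ge0$, then $\operatorname{Cov}_{\nu_G}(u,\rho)\ge0$.*

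*Proof.* Put

$$J(a)=\iint_{s\le a<s'}\big(u(s')-u(s)\big)\,d\nu(s)\,d\nu(s'),$$

and define $J^G$ by inserting the factor $G(s)G(s')$. The first covariance equals $\int J\rho'$, and the second is a positive multiple of $\int J^G\rho'$. The functions $J$ and $J^G$ have the same zeros.

We show that $J^G/J$ is nondecreasing on $\{J>0\}$. Then some $\kappa\ge0$ satisfies $J^G\le\kappa J$ before $s_0$ and $J^G\ge\kappa J$ after it. This gives $\int J^G\rho'\ge\kappa\int J\rho'\ge0$.

Take $a<a'$ in $\{J>0\}$. Let $I_1=(-\infty,a]$, $I_2=(a,a']$ and $I_3=(a',\infty)$. We may assume $\nu(I_2)>0$. Let $D_{ij}$ and $D^G_{ij}$ be the double integrals over $I_i\times I_j$. Then $J(a)=D_{12}+D_{13}$, $J(a')=D_{13}+D_{23}$, and $D_{13}>0$.

Use a subscript $i$ for conditioning on $I_i$, and let $u_i=\mathbb E_iu$. We have $G\le G(a')$ on $I_2$ and $G\ge G(a')$ on $I_3$. Also $\operatorname{Cov}_1(u,G)\ge0$ and $u_2\le u_3$. So if $D_{12}>0$,

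$$\frac{D^G_{12}}{D_{12}}\le G(a')\Big(\mathbb E_1G-\frac{\operatorname{Cov}_1(u,G)}{u_2-u_1}\Big)\le G(a')\Big(\mathbb E_1G-\frac{\operatorname{Cov}_1(u,G)}{u_3-u_1}\Big)\le\frac{D^G_{13}}{D_{13}}.$$

In the same way, if $D_{23}>0$,

$$\frac{D^G_{13}}{D_{13}}\le G(a)\Big(\mathbb E_3G+\frac{\operatorname{Cov}_3(u,G)}{u_3-u_1}\Big)\le G(a)\Big(\mathbb E_3G+\frac{\operatorname{Cov}_3(u,G)}{u_3-u_2}\Big)\le\frac{D^G_{23}}{D_{23}}.$$

Hence $J^G(a)/J(a)\le D^G_{13}/D_{13}\le J^G(a')/J(a')$. $\square$

**Theorem 12.** *Suppose $b=0$, $v$ is uniform on the unit sphere, and $s$ is independent of $v$ with any law on $\mathbb R$ compatible with (A). Let $T\le\sqrt d$. For every fixed sequence of $T$ margins, with risks $R(t)$, there is an easy-to-hard sequence using only those margin values whose risks satisfy*

$$R'(t)\le R(t)+C(T^2/d)^{1/4}\qquad\text{for all }t\le T.$$

*Proof.* The error of a hypothesis is a nonincreasing function $r(s)$. Let $\tilde R(t)$ be the mean of $r$ under the measure proportional to $\prod_{i\le t}\Phi(sm_i)\,d\pi$. We first compare $R$ with $\tilde R$, and then rearrange the sequence without increasing $\tilde R$.

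For $0\le f\le1$, let $Z_f$ be the integral of $f(s)\,d\pi$ over the version space. Then $\tilde R(t)=\mathbb EZ_r/\mathbb EZ_1$. Consider two hypotheses with $\langle v,v'\rangle=q$. The derivative of a bivariate normal distribution function in its correlation is its density. So the events that they are consistent with a given example have covariance at most $\arcsin|q|/(2\pi)\le|q|/4$ in absolute value. With $\Phi_+=\max\{\Phi,\frac12\}$, expanding the product over examples gives

$$\operatorname{Var}Z_f\le\mathbb E\big[(1+|q|)^t-1\big]\Big(\int\prod_{i\le t}\Phi_+(sm_i)\,d\pi\Big)^2.$$

The first factor is $O(t/\sqrt d)$, because $\sqrt d\,q$ is subgaussian. The integral is at most $2\,\mathbb EZ_1$, because $\mathbb EZ_1\ge2^{-t}\pi(s\ge0)\ge2^{-t}\pi(s<0)$. Moreover,

$$\Big|\frac{Z_r}{Z_1}-\tilde R(t)\Big|\le\frac{|Z_r-\mathbb EZ_r|+|Z_1-\mathbb EZ_1|}{\mathbb EZ_1}.$$

Thus $|R(t)-\tilde R(t)|\le C(T^2/d)^{1/4}$ for every sequence.

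Now suppose $m=m_j<m_{j+1}=m'$, and put $\rho(s)=\Phi(sm)/\Phi(sm')$. With $\lambda=\Phi'/\Phi$, we have $(\log\rho)'=m\lambda(sm)-m'\lambda(sm')$. This is negative for $s\le0$, since $\lambda$ is positive and decreasing.

The function $-\lambda'(a)/\lambda(a)=a+\lambda(a)$ is positive and increasing, being the mean of $\mathcal N(a,1)$ conditioned to be positive. It follows that $\lambda(sm)/\lambda(sm')$ increases on $s>0$, and it tends to infinity. So $\rho$ first decreases and then increases.

Let $u=-r$, and let $\nu$ be proportional to $\Phi(sm')\prod_{i<j}\Phi(sm_i)\,d\pi$. There are two cases.

- If $\operatorname{Cov}_\nu(u,\rho)<0$, swap $m_j$ and $m_{j+1}$. This lowers $\tilde R(j)$ and changes no other value.
- Otherwise replace $m_{j+1}$ by $m_j$. At a time $t>j$, this reweights $\nu_G$ by $\rho$, where $G(s)=\Phi(sm)\prod_{j+1<i\le t}\Phi(sm_i)$. By Lemma 11, $\tilde R(t)$ does not increase.

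A replacement lowers the sum of the margins, which has finitely many possible values. A swap preserves the sum and removes an inversion. The process therefore ends at an easy-to-hard sequence. $\square$

For fixed $T$ and $d\to\infty$, every weighted average of the risks over time is thus asymptotically minimized, among fixed sequences, by a curriculum.

## 5 Conclusion and Future Work

For linear Gibbs learners with Gaussian irrelevant features, curriculum learning nearly attains the teaching dimension at every error level at once. Moving much closer to the boundary than the attainable error saves at most a constant factor in time, and it can destroy useful approximations. Inspecting the irrelevant features of a pool saves at most a logarithmic factor. These conclusions hold for every prior satisfying (A), so the explanation proposed in [13] does not depend on axis-parallel or uniformly weighted hypotheses.

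Our constants are large and have not been optimized, so the results make no numerical prediction for lessons of human length. The lower bound uses the rotation invariance of Gaussian features. It remains open which other feature distributions, and which nonlinear hypothesis classes, admit a curriculum that is nearly optimal at all times.
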